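# Decision Making on Noisy Trees with Finitely Many Values

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the subtree game of Fischer and Paleologou, a player sees a binary tree of depth $k$ whose labels have been flipped independently with probability $p<1/2$. She must say which half contains the single, uniformly placed winning leaf. The Bayesian optimal decision can be found by backing up a real number from the leaves. We ask how well she can play if each node passes only one of $m$ values to its parent, by an arbitrary rule that may differ from node to node.

Let $B=m\ln^2(2/p)/\ln 2$. We prove that every such rule, at every depth, errs with probability at least $\exp(-B^2/4-O(B\ln B))$. The constant $1/4$ is best possible as $p\to0$ and $m\to\infty$. In that limit we determine the optimal exponent at every depth, to within $o(B^2)$. For each fixed $p$ below $p^*\approx0.2227$, the least error probability is $\exp(-\Theta(m\min\{\ln(1+k/m),\,m\}))$. Knowledge of the depth matters: if each node acts only according to its height, then the exponent, averaged over depths, is at most $4B$.

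## 1 Introduction

A game-playing program usually summarizes each position it has searched by one value, which it computes from the values of the successor positions. When the evaluations are exact and the only outcomes are winning and losing, one bit per position is enough. When the evaluations are noisy, the summary must also convey how much it can be trusted.

Fischer and Paleologou [FP91] studied this situation in a one-person game due to Geanakoplos and Gray. They showed that Shannon's algorithm, which here backs up one bit, is not optimal, and that a simple recursion on real numbers is. These two algorithms lie at the ends of a scale. In this paper, we study the rest of the scale by allowing $m$ values per node.

Under a winning node, the evidence lies along a single path, so one might expect the theory of finite-memory hypothesis testing to supply the answer (see [BOS23] for a survey). For two biased coins, Hellman and Cover [HC70] showed that the best time-invariant $m$-state machine has a limiting error exponentially small in $m$. Cover [Cov69] showed that a time-varying machine can drive the error to zero with four states. Tay, Tsitsiklis and Win [TTW08] bounded the rate of decay for one-bit messages.

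Our rules may vary from node to node, yet neither answer carries over. Fix a noise level $p<p^*$, where $p^*\approx0.2227$ solves
$$(1-2p)\ln\frac{1-p}{p}=\ln2 .$$
This is the threshold for detecting a planted path with unlimited memory; compare [ACHZ08]. We show that the least error attainable with $m$ values, over all depths, is $\exp(-\Theta(m^2))$. We also find the order of the exponent at every depth. As $p\to0$ and $m\to\infty$, our bounds agree in the leading constant, and the least error over all depths is
$$\exp\left(-(1+o(1))\left(\frac{m\ln^2(1/p)}{\ln 4}\right)^{2}\right).$$

The square has a simple explanation. A counter with $m$ values can follow the winning path for $e^{\Theta(m)}$ levels and lose it with probability $e^{-\Theta(m)}$. A counter that survives a suitable fraction of the remaining distance to the root has gathered conclusive evidence. Its verdict can then be stored in one value, and the other values can be used for another attempt. The attempts shrink geometrically, so there is room for $\Theta(m)$ of them. Most of our work goes into showing that no other rule does substantially better.

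The closest lower bound on trees that we know is that of Jain, Koehler, Liu and Mossel [JKLM19]. They proved a conjecture of [EKPS00], that bounded-memory message passing cannot reach the reconstruction threshold in the broadcast model. In that model, all children carry the signal, and their proof rests on a Gaussian approximation near the threshold. In ours, only one child carries the signal, and we must control very small probabilities.

We use several existing ideas. Describing a message by its curve of Bayes risks goes back to Blackwell [Bla53]. Our Lemma 3 is a probabilistic relative of the step in Wang's lower bound for approximate counting [Wan24] in which each memory state protects only one term of a potential. Our counter is a form of Page's cumulative sum [Pag54], and Karp and Pearl [KP83] searched random trees by discarding paths that fall behind a linear schedule.

## 2 A Basis of Back-Up Rules

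This section describes the game, the rules we allow, and the functions by which we measure them.

**Game I** [FP91]: Let $T$ be a complete binary tree of depth $k\ge1$. A winning leaf is chosen uniformly at random. The nodes on the path from the root to that leaf are *winning* and have label 1. All other nodes are *losing* and have label 0. Each label is flipped independently with probability $p\in(0,1/2)$, giving the observed labels $\theta(x)$. The player knows $p$ and chooses Left or Right. She *errs* if the chosen child of the root is losing.

**Definition 1** An *$m$-valued back-up rule*, $m\ge2$, assigns a table to each node. A leaf $x$ sends one of $m$ values, determined by $\theta(x)$. An internal node $x$ other than the root sends one of $m$ values, determined by $\theta(x)$ and the values of its two children. The root chooses Left or Right from its label and the values of its children.

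The tables may depend on the node, on $k$, and on $p$. Randomization does not lower the least error probability, since the coins can be fixed at their best outcome.

**Example 1** Shannon's algorithm is a 2-valued rule. A leaf sends its label, and an internal node sends the larger of the values it receives.

**Example 2** The Bayesian optimal algorithm of [FP91] sends $\Phi_x=(\Phi_y+\Phi_z)((1-p)/p)^{2\theta(x)}$, where $y,z$ are the children of $x$. The number of values it uses is unbounded as $k$ grows.

**Definition 2** The *optimal exponent* is $E(k,m,p)=\ln(1/\varepsilon)$, where $\varepsilon$ is the least error probability of an $m$-valued back-up rule at depth $k$.

Throughout, we write
$$q=1-p,\qquad h=\ln\frac qp,\qquad H=\ln\frac2p,\qquad b=\ln2,\qquad B=\frac{mH^2}{b}.$$
Note that $h+b\le H\le\sqrt B$ and $B>5$.

**Definition 3** The function $\xi(s)=1-s+s\ln s$ decreases from 1 to 0 on $[0,1]$. Let $\sigma$ be its inverse, extended by $\sigma(x)=1$ for $x<0$ and $\sigma(x)=0$ for $x>1$. For $x\ge0$, let
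$$S(x)=\int_0^x\sigma(y)\,dy .$$

The substitution $y=\xi(s)$ gives $S(x)=\xi(\sigma(x)^2)/4$. Thus $S$ increases strictly on $[0,1]$ and equals $1/4$ from there on.

**Definition 4** Fix a rule and a node $x$ other than the root. Let $w_x(j)$ and $l_x(j)$ be the probabilities that $x$ sends $j$, given that $x$ is winning and losing respectively. The *risk* of $x$ is
$$\rho_x(u)=\sum_j\min\{w_x(j),\,e^u l_x(j)\},\qquad u\in\mathbb R .$$

The distributions $w_x$ and $l_x$ have the same support. Let $Z_x=w_x(j)/l_x(j)$, with $j$ drawn from $l_x$. Then $\rho_x(u)=\mathbf E\min\{Z_x,e^u\}$. In particular, $0<\rho_x\le1$, and $\rho_x(u)=1$ for large $u$. At a leaf, $\rho_x(u)=1$ for all $u\ge h$.

**Definition 5** Let $\mathcal C$ be the class of functions $g(u)=\min_i(\alpha_i+\beta_ie^u)$ with finitely many terms and $\alpha_i,\beta_i\ge0$. Let $\mathcal C_m$ consist of those with at most $m+1$ terms. Define
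$$Kg(u)=q\,g(u-h)+p\,g(u+h).$$

As functions of $t=e^u\in[0,\infty)$, the members of $\mathcal C$ are exactly the nonnegative concave functions with finitely many linear pieces. They are nondecreasing. The class is closed under sums, positive multiples, shifts of $u$, and hence $K$. A member of $\mathcal C_m$ has at most $m$ *corners*, the points $u$ at which the linear piece changes.

Every risk lies in $\mathcal C_m$, and its last piece is the constant 1. Therefore the truncated risk $\rho_x^\eta=\min\{\rho_x,\eta\}$ also lies in $\mathcal C_m$ for $0<\eta\le1$.

## 3 Game I: What No Rule Can Do

In this section, we prove the lower bound on the error probability. We first examine one node, then reduce the tree to one path, and finally bound the progress that is possible along that path.

### 3.1 Probabilistic Analysis of One Node

**Lemma 1** *Let $y,z$ be the children of the root. For every $u$, the error probability is at least $\frac12e^{-u}\rho_y(u)\rho_z(u)$. It is also at least $\frac12e^{-kh}$.*

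**Proof:** The label of the root is independent of the winning side and of the two values. So the error probability is at least
$$\tfrac12\sum_{i,j}\min\{w_y(i)l_z(j),\,l_y(i)w_z(j)\}=\tfrac12\,\mathbf E\min\{Z_y,Z_z\},$$
where $Z_y$ and $Z_z$ are independent. The first claim follows from $\min\{Z_y,Z_z\}\ge\min\{Z_y,t\}\min\{Z_z,t\}/t$ with $t=e^u$.

The likelihood ratio of a complete view of either subtree is an average of products of $k$ factors $e^{\pm h}$. Hence $Z_y,Z_z\ge e^{-kh}$, which gives the second claim. ■

**Lemma 2** *Let $x$ be a node other than the root, with children $y,z$, and let $0<\eta\le1$. Then*
$$\rho_x^\eta(u)\ \ge\ (1-\eta e^{h-u})\cdot\frac{K\rho_y^\eta(u+b)+K\rho_z^\eta(u+b)}{2}. \tag{1}$$

**Proof:** Let $\ell$ be the likelihood ratio of $\theta(x)$. When $x$ is losing, $\ell=e^h$ with probability $p$ and $\ell=e^{-h}$ with probability $q$. The three inputs of $x$ together have likelihood ratio $\ell(Z_y+Z_z)/2$. Merging several inputs into one value can only increase the sum in Definition 4. So, with $t=e^u$,
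$$\rho_x(u)\ge\mathbf E\min\{\ell(Z_y+Z_z)/2,\ t\}.$$

Condition on $\ell$, and put $s=2t/\ell$, $\alpha=\rho_y^\eta(\ln s)$ and $\beta=\rho_z^\eta(\ln s)$. For $U,V\ge0$, we have
$$\min\{U+V,1\}\ge1-(1-\min\{U,1\})(1-\min\{V,1\}).$$
Apply this to the independent variables $Z_y/s$ and $Z_z/s$. The conditional expectation is at least
$$t\left[1-\Big(1-\frac\alpha s\Big)\Big(1-\frac\beta s\Big)\right]\ \ge\ \ell\,\frac{\alpha+\beta}{2}\Big(1-\frac{\eta}{2s}\Big)\ \ge\ \ell\,\frac{\alpha+\beta}{2}\,(1-\eta e^{h-u}),$$
where we used $\alpha\beta\le\eta(\alpha+\beta)/2$.

For any $g$, we have $\mathbf E[\ell\, g(u+b-\ln\ell)]=Kg(u+b)$. Thus $\rho_x(u)$ is at least the right side of (1). That side is at most $\eta$, so the same holds for $\rho_x^\eta(u)$. ■

The shift by $b$ in (1) is the cost of not knowing which child is winning. The operator $K$ is the benefit of reading a label. The next lemma says that this benefit is confined to the neighborhood of the corners.

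**Lemma 3** *For each $g\in\mathcal C_m$, there is a function $\Gamma_g\ge0$ with $\int_{\mathbb R}\Gamma_g\le mH^2$ such that, for all $u$ and all constants $c\le g(u-H)$,*
$$Kg(u)-c\ \ge\ e^{-\Gamma_g(u)}\,(g(u)-c). \tag{2}$$

**Proof:** Let $d$ be the distance from $u$ to the nearest corner, and set $\Gamma_g(u)=\max\{H-d,0\}$. Each corner contributes at most $H^2$ to the integral.

Put $f=g-c$, which is nonnegative on $[u-H,\infty)$. If $d\ge h$, then $f$ is affine in $t$ on $[u-h,u+h]$. Since $qe^{-h}+pe^h=1$, we get $Kf(u)=f(u)$.

Suppose $d<h$. Since $f(u-h-b)\ge0$, concavity in $t$ gives
$$f(u-h)\ \ge\ \frac{e^{-h}-e^{-h}/2}{e^{-d}-e^{-h}/2}\,f(u-d)\ \ge\ \tfrac12e^{d-h}f(u-d).$$
Also $f(u+h)\ge f(u+d)$. As $f$ is affine in $t$ on $[u-d,u+d]$,
$$Kf(u)\ \ge\ \frac p2\big(e^df(u-d)+f(u+d)\big)=\frac p2(1+e^d)f(u)\ \ge\ e^{d-H}f(u).\qquad■$$

### 3.2 From the Tree to a Path

In Sections 3.2 and 3.3, $B$ may be any real number with $B\ge mH^2/b$ and $B\ge B_0$, where $B_0$ is a sufficiently large absolute constant.

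Different nodes on one level may have different corners, so their average risk need not lie in $\mathcal C_m$. The following lemma lets us follow each path separately.

**Lemma 4** *Let $g\in\mathcal C_m$ be at least the average of $g_1,\dots,g_N\in\mathcal C$. Then there are $\hat g_a\in\mathcal C_m$ with $\hat g_a\ge g_a$ such that $g$ is at least the average of the $\hat g_a$.*

**Proof:** We work in the variable $t\ge0$. Write $g=\min_iL_i$ with at most $m+1$ affine functions $L_i$, and let $\bar g$ be the average of the $g_a$.

Fix $i$. The function $L_i-\bar g$ is nonnegative, convex and piecewise linear, so it has a minimum at some $t_i$. If $t_i>0$, the slope of $L_i$ is a convex combination of the two one-sided derivatives of $\bar g$ at $t_i$. Let $T_a$ be the supporting line of $g_a$ at $t_i$ whose slope is the same combination of the one-sided derivatives of $g_a$. If $t_i=0$, let $T_a$ be the tangent of $g_a$ at 0.

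In both cases, $\Delta=L_i-\frac1N\sum_aT_a$ is affine and nonnegative on $[0,\infty)$. The lines $L_{i,a}=T_a+\Delta$ therefore satisfy $L_{i,a}\ge g_a\ge0$, and their average is $L_i$. Take $\hat g_a=\min_iL_{i,a}$. ■

**Definition 6** Let $v_\tau=-(b-1/B)\tau$. A *chain of length $n$* is a sequence $g_0,\dots,g_n\in\mathcal C_m$ such that

- $g_n(v)=1$ for $v\ge v_n$;
- $g_\tau(v)\ge Kg_{\tau+1}(v)$ for $v\ge v_\tau$ and $0\le\tau<n$.

**Lemma 5** *Let $x$ be a node other than the root, of height at least $n$, and let $0<\eta\le1$. Suppose that*
$$\rho_a(\ln\eta+B+n/B)\ge\eta\quad\text{for every descendant $a$ at distance $n$ from $x$.} \tag{3}$$
*Then there is a chain of length $n$ with $\rho_x(\ln\eta+2B+1)\ge\frac\eta2\,g_0(B+1)$.*

**Proof:** For $y$ at distance $\tau$ below $x$, put
$$\tilde\rho_y(v)=\rho_y^\eta(\ln\eta+B+b\tau+v)/\eta .$$
Let $\kappa_\tau=1-e^{h-B-\tau/B}$. By Lemma 2, on $[v_\tau,\infty)$ the function $\tilde\rho_y$ is at least $\kappa_\tau$ times the average of $K\tilde\rho_z$ over the children $z$ of $y$.

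Define $\Pi_\tau g(v)=g(v)$ for $v\ge v_\tau$, and $\Pi_\tau g(v)=e^{v-v_\tau}g(v_\tau)$ otherwise. This operator is linear and monotone. For $g\in\mathcal C$, the function $e^{-v}g(v)$ is nonincreasing, so
$$\Pi_\tau g(v)=\min\{g(v),\,e^{v-v_\tau}g(v_\tau)\}.$$
Hence $\Pi_\tau g\in\mathcal C$ and $\Pi_\tau g\le g$. It follows that, on all of $\mathbb R$, $\tilde\rho_y$ is at least $\kappa_\tau$ times the average of $\Pi_\tau K\tilde\rho_z$.

For each $a$ at distance $n$, set $g_{a,a}=\tilde\rho_a$. Working upward and applying Lemma 4 at each node $y$, we obtain $g_{y,a}\in\mathcal C_m$, for all such $a$ below $y$, with
$$g_{y,a}\ge\Pi_\tau Kg_{z,a},\qquad \tilde\rho_y\ge\kappa_\tau\cdots\kappa_{n-1}\cdot\operatorname*{average}_a\,g_{y,a}.$$
Here $z$ is the child of $y$ in the direction of $a$.

Choose the $a$ that minimizes $g_{x,a}(B+1)$. By (3), the functions along the path from $x$ to $a$ form a chain. Finally, $\prod_\tau\kappa_\tau\ge1-(B+1)e^{h-B}\ge1/2$. ■

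### 3.3 Analysis of a Path

We think of $\int\Gamma_g$ as a budget of $bB$ per level. Lemma 3 with $c=0$ says that lowering $\ln g(v)$ by $a$ costs at least $a$ at the point $v$. This alone does not give a bound independent of the depth.

The additional observation is that, far from the root, the smallest value seen so far is nearly constant in $v$ at most points. We may then take $c$ just below that value. The cost of a substantial decrease $a$ at distance $\tau$ rises to about $a+\ln\tau$. Lemma 6 puts this cost in a convenient form, and Lemma 7 sums it.

Let $B'=B+5$, and define the positive nonincreasing function
$$F(X)=\begin{cases}2+B'\,\sigma\big((X-7)/B'\big)&\text{if }0\le X\le B'+7,\\[2pt] 2e^{B'+7-X}&\text{if }X\ge B'+7.\end{cases}$$

**Lemma 6** *For all $a,X\ge0$,*
$$B'\big(1-e^{-a/F(X)}\big)\ \le\ \ln\big(1+e^X(e^a-1)\big). \tag{4}$$

**Proof:** Call the right side $G(a)$, and write $F=F(X)$. The function $G$ is increasing and concave, with $G(0)=0$ and $G(a)\ge a$. For $a\ge1$, we also have $G(a)\ge a+X-1$. The left side of (4) is at most $B'\min\{1,a/F\}$.

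If $X\le7$, then $F\ge B'$, and (4) follows from $G(a)\ge a$.

If $X\ge B'+7$, then $G(F)\ge\ln(e^XF)\ge B'$. Concavity and monotonicity give $G(a)\ge B'\min\{1,a/F\}$.

Now let $7<X<B'+7$ and $s=\sigma((X-7)/B')$. Differentiation shows that
$$\max_{a\ge0}\ \big[B'(1-e^{-a/(B's)})-a\big]=B'\xi(s)=X-7.$$
Since $F\ge B's$, this proves (4) for $a\ge1$.

For $a\le1$, concavity gives $G(a)\ge aX$, so it suffices that $FX\ge B'$. If $X\ge B'/2$, this holds because $F\ge2$. Otherwise $s\ge\sigma(1/2)>1/7$, and it holds because $X>7$. ■

**Lemma 7** *Let $r_0<\dots<r_J<r$ and $I_j=[r_j,r]$. Let $A_0\le\dots\le A_J$ be bounded nonincreasing functions, and let $0<F_0\le\dots\le F_{J-1}$. Suppose that, for all $j<J$,*
$$\int_{I_j}\Big(1-e^{-(A_{j+1}-A_j)/F_j}\Big)\,dv\ \le\ r_{j+1}-r_j. \tag{5}$$
*Then $A_J(r)\le A_0(r_0)+\sum_{j<J}F_j\ln(|I_j|/|I_{j+1}|)$.*

**Proof:** Let $Y_j=\min_{i\ge j}A_i(r_i)$ and $\tilde A_j=\min\{A_j,Y_j\}$. We claim that
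$$\tilde A_{j+1}-\tilde A_j\le A_{j+1}-A_j\quad\text{on }I_j.$$
This is clear if $Y_j=Y_{j+1}$. Otherwise $Y_j=A_j(r_j)$, so $\tilde A_j=A_j$ on $I_j$, and the claim again follows.

Since $\tilde A_{j+1}\le Y_{j+1}$, the claim and (5) give
$$\int_{I_j}\Big(e^{\tilde A_{j+1}/F_j}-e^{\tilde A_j/F_j}\Big)dv\ \le\ (r_{j+1}-r_j)\,e^{Y_{j+1}/F_j}.$$
On $[r_j,r_{j+1}]$ we have $A_{j+1}\ge A_{j+1}(r_{j+1})\ge Y_{j+1}$, so $\tilde A_{j+1}=Y_{j+1}$ there. Removing this part of the integral leaves
$$\int_{I_{j+1}}e^{\tilde A_{j+1}/F_j}\,dv\ \le\ \int_{I_j}e^{\tilde A_j/F_j}\,dv. \tag{6}$$

Put $M_j(F)=F\ln\big(|I_j|^{-1}\int_{I_j}e^{\tilde A_j/F}\big)$. By the power mean inequality, $M_j(F)$ is nonincreasing in $F$. By (6),
$$M_{j+1}(F_j)\le M_j(F_j)+F_j\ln(|I_j|/|I_{j+1}|).$$
Sum these inequalities, using $M_0\le A_0(r_0)$ and $M_J\ge A_J(r)$. ■

Let $X(\tau)=\max\{0,\ln(\tau/B^5)\}$, and define
$$\Psi(n)=\int_0^n\frac{F(X(\tau))}{B+\tau}\,d\tau .$$
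Since $F\le B+7$,
$$\Psi(n)\le(B+7)\ln(1+n/B). \tag{7}$$
In particular, the range $\tau\le e^7B^5$ contributes $O(B\ln B)$. On the remaining range, substitute $y=X(\tau)-7$. Its contribution is at most $B'^2S(\ln n/B')+2B'+2$. Hence, for $n\ge1$,
$$\Psi(n)\le B^2S(\ln n/B)+O(B\ln B). \tag{8}$$
As $B_0$ is large, $\Psi(n)\le B^2-1$ for every $n$.

**Lemma 8** *Every chain of length $n$ satisfies $g_0(B+1)\ge\frac12e^{-\Psi(n)}$.*

**Proof:** Assume $n\ge1$, the case $n=0$ being immediate. Replace each $g_\tau$ by $e^{-B^2}+(1-e^{-B^2})g_\tau$. The result is still a chain. Since $\Psi(n)\le B^2-1$, it suffices to prove $g_0(B+1)\ge e^{-\Psi(n)}$ for the new chain.

We divide the chain into blocks. Let $\tau_0=n$, $n_j=\lceil\tau_j/B\rceil$ and $\tau_{j+1}=\tau_j-n_j$, stopping at $\tau_J=0$. Put
$$\varphi_j=\min_{\tau\ge\tau_j}g_\tau,\qquad A_j=-\ln\varphi_j,\qquad F_j=F(X(\tau_j)).$$
The $A_j$ are nonincreasing functions with $0\le A_0\le\dots\le A_J\le B^2$, and the $F_j$ are nondecreasing in $j$.

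Let $\beta=b-2/B$, $r_j=1-\beta\tau_j$ and $r=B+1$. Then $|I_j|=B+\beta\tau_j$ and $A_0(r_0)=0$. From $\tau_{j+1}\ge(1-1/B)\tau_j-1$ we get $r_j\ge v_{\tau_{j+1}}$. So the chain inequality holds on $I_j$ whenever $\tau_{j+1}\le\tau<\tau_j$.

We now verify (5) for a fixed $j$. Let $\delta=e^{-X(\tau_j)}$, and let $\Gamma$ be the sum of $\Gamma_{g_\tau}$ over $\tau_{j+1}<\tau\le\tau_j$. Then $\int\Gamma\le bBn_j$. Call $v\in I_j$ *flat* if
$$\varphi_{j+1}(v-H)\ge(1-\delta)\varphi_{j+1}(v).$$

If $\delta=1$, every point is flat. Otherwise $\delta=B^5/\tau_j$, and a point that is not flat has $A_{j+1}(v-H)-A_{j+1}(v)>\delta$. This difference is nonnegative everywhere, and its integral over $\mathbb R$ is at most $HB^2$. The points that are not flat therefore have measure at most $HB^2/\delta\le n_j/B$.

Let $v$ be flat, with $a=A_{j+1}(v)-A_j(v)>0$. Then $\varphi_{j+1}(v)=g_{\tau^*}(v)$ for some $\tau^*\in[\tau_{j+1},\tau_j)$. The constant $c=(1-\delta)\varphi_{j+1}(v)$ is at most $g_\tau(v-H)$ for every $\tau\ge\tau_{j+1}$. Applying (2) at each step from $\tau_j$ down to $\tau^*$ gives
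$$\delta\varphi_{j+1}(v)=g_{\tau^*}(v)-c\ \ge\ e^{-\Gamma(v)}(g_{\tau_j}(v)-c)\ \ge\ e^{-\Gamma(v)}(e^a-1+\delta)\,\varphi_{j+1}(v).$$
By Lemma 6,
$$\Gamma(v)\ge\ln\big(1+(e^a-1)/\delta\big)\ge B'(1-e^{-a/F_j}),$$
and this also holds when $a=0$. Thus the left side of (5) is at most
$$\frac{bBn_j}{B+5}+\frac{n_j}B\ \le\ \beta n_j=r_{j+1}-r_j ,$$
where we used $5b>3$ and $B\ge B_0$.

Lemma 7 now applies. Since $\beta\le1$ and $F(X(\tau))$ is nonincreasing,
$$-\ln g_0(B+1)\le A_J(r)\le\sum_{j<J}F_j\int_{\tau_{j+1}}^{\tau_j}\frac{\beta\,d\tau}{B+\beta\tau}\le\Psi(n).\qquad■$$

### 3.4 The Lower Bound

We return to $B=mH^2/b$.

**Theorem 9** *There is an absolute constant $C$ such that, for all $p\in(0,1/2)$, $m\ge2$ and $k\ge1$,*
$$E(k,m,p)\le CB\ln(2+k/B), \tag{9}$$
$$E(k,m,p)\le B^2S(\ln k/B)+CB\ln B. \tag{10}$$
*In particular, no $m$-valued back-up rule, at any depth, has error probability below $\exp(-B^2/4-CB\ln B)$.*

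**Proof:** Suppose first that $B\ge B_0$. By Lemmas 5 and 8, hypothesis (3) implies
$$\rho_x(\ln\eta+2B+1)\ge\tfrac14\eta\, e^{-\Psi(n)}. \tag{11}$$

Take $\eta=1$, and let $n$ be the height of $x$. The leaves satisfy (3), so every node other than the root has
$$\rho_x(2B+1)\ge\eta_1,\qquad\text{where }\eta_1=\tfrac14e^{-\Psi(k)}. \tag{12}$$
Lemma 1 gives $E\le2\Psi(k)+2B+5$. With (7), this proves (9).

A second application removes the factor 2. Let $n=\lceil2B^3\rceil$. If $k\le n$, then (10) follows from (9). Otherwise, the children of the root have height at least $n$. Since $\ln\eta_1\ge-B^2-1$, we have $\ln\eta_1+B+n/B\ge2B+1$. So (12) shows that both children satisfy (3) with $\eta=\eta_1$.

Use (11) in Lemma 1, with $u=\ln\eta_1+2B+1$. The error probability is at least
$$\tfrac1{32}\,\eta_1\,e^{-2\Psi(n)-2B-1}.$$
By (7), $\Psi(n)=O(B\ln B)$. Now (8) gives (10).

If $B<B_0$, the same argument with $B_0$ in place of $B$ bounds $E$ by an absolute constant. Since $B>5$, both claims follow on increasing $C$. ■

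## 4 Game I: What a Counter Can Do

We now construct rules that match Theorem 9.

### 4.1 An Algorithm with Repeated Attempts

The algorithm of Figure 1 works in stages. During a stage, each node keeps a bounded count of how far the best path below it is ahead of a linear schedule. A counter that survives its stage raises an alarm, which is passed to the root.

> **ALGORITHM RETRY**
>
> **Parameters:** $M=m-3\ge1$; depths $k\ge\tau_0>\dots>\tau_J\ge1$; rates $\gamma_0,\dots,\gamma_{J-1}\in(p,q)$.
>
> **Values:** the counters $0,1,\dots,M$, and the symbols *dead* and *alarm*.
>
> **Description** (for a node $x$ at depth $\tau\ge1$, stopping as soon as a value is sent):
>
> Step 0: If $\tau\ge\tau_0$, send $M$.
>
> Step 1: If a child sent *alarm*, send *alarm*. Otherwise, if $\tau<\tau_J$, send *dead*.
>
> Step 2: Find the stage $j$ with $\tau_{j+1}\le\tau<\tau_j$. Put $i=\tau_j-\tau$ and $d_i=\lfloor\gamma_ji\rfloor-\lfloor\gamma_j(i-1)\rfloor$. If both children sent *dead*, the result is *dead*. Otherwise, let $c$ be the largest counter received. The result is $\min\{M,\,c+\theta(x)-d_i\}$, or *dead* if this is negative.
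>
> Step 3: If $\tau>\tau_{j+1}$, send the result. If $\tau=\tau_{j+1}$, send $M$ when the result is *dead*, and *alarm* when it is not.
>
> **Output:** Left if the left child of the root sent *alarm*, and Right otherwise.

Figure 1: An $m$-valued back-up rule for Game I.

Write $D(\gamma)=\gamma\ln(\gamma/p)+(1-\gamma)\ln((1-\gamma)/q)$.

**Lemma 10** *Suppose that $\mu_j>0$ satisfies*
$$e^{\mu_j\gamma_j}(p+qe^{-\mu_j})\le1 \tag{13}$$
*for each $j<J$. Then the error probability of RETRY is at most*
$$\prod_{j<J}\tau_je^{-\mu_jM}\ +\ \sum_{j<J}\exp\big(b\tau_j-(\tau_j-\tau_{j+1})D(\gamma_j)+2hm\big). \tag{14}$$

**Proof:** An error requires that the winning child of the root sends no alarm, or that the losing child sends one.

For each stage, consider a solitary counter that starts at $M$ and is updated as in Step 2 along the winning path, ignoring the siblings. In the absence of alarms, the actual counter on that path is at least the solitary one for as long as the latter lives. So if the winning child sends no alarm, the solitary counter dies in every stage. These events are independent.

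Suppose the solitary counter of stage $j$ dies at step $i$, having last been equal to $M$ at step $i'$. Let $\theta_1,\theta_2,\dots$ be the labels it reads. Then $\sum_{i'<a\le i}(d_a-\theta_a)=M+1$, and so
$$\sum_{i'<a\le i}(\gamma_j-\theta_a)>M .$$
For fixed $i'$, the exponential of $\mu_j$ times this sum is a supermartingale in $i$, by (13). The sum therefore ever exceeds $M$ with probability at most $e^{-\mu_jM}$. There are at most $\tau_j$ choices of $i'$. This gives the first term of (14).

Now suppose that an alarm originates in stage $j$ in the losing subtree, and put $n=\tau_j-\tau_{j+1}$. Following the largest counter downward, we find a path of $n$ nodes through the stage with at least $\lfloor\gamma_jn\rfloor-M\ge\gamma_jn-m$ observed ones. There are at most $2^{\tau_j}$ paths through the stage. Chernoff's bound, with parameter $\ln\frac{\gamma_jq}{(1-\gamma_j)p}\in(0,2h)$, shows that each has this many ones with probability at most $e^{-nD(\gamma_j)+2hm}$. This gives the second term. ■

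### 4.2 Dependence on $m$, $k$ and $p$

We first hold the noise level fixed.

**Theorem 11** *Fix $p\in(0,p^*)$. For all $m\ge2$ and $k\ge1$,*
$$E(k,m,p)=\Theta\big(m\min\{\ln(1+k/m),\ m\}\big),$$
*with constants depending only on $p$.*

**Proof:** Here $B=\Theta(m)$. The upper bound on $E$ follows from Theorem 9 when $k\ge m$, and from the second claim of Lemma 1 when $k<m$.

For the other direction, $p<p^*$ means that $D(q)>b$. Choose $\gamma\in(p,q)$ and $s\in(0,1)$ with $c_1=(1-s)D(\gamma)-b>0$. As $\gamma<q$, some $\mu>0$ satisfies (13). We use this $\gamma$ and $\mu$ in every stage.

Let $C_1$ be a large constant, and then let $m_0$ be a large integer. Suppose that $m\ge m_0$ and $k\ge C_1m$. Put
$$\tau_0=\min\{k,\lfloor e^{\mu M/2}\rfloor\},\qquad N=\tau_0/m\ge C_1,\qquad \tau_{j+1}=\lfloor s\tau_j\rfloor ,$$
and stop at the first $J$ with $\tau_J<m\sqrt N$. Then $\tau_J\ge1$ and $J=\Omega(\ln N)$.

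The first term of (14) is at most $e^{-J\mu M/2}$. The second is at most
$$e^{2hm}\sum_{\tau\ge m\sqrt N}e^{-c_1\tau}\le e^{-c_1m\sqrt N/2}.$$
So $E=\Omega(m\ln N)$, and $\ln N=\Omega(\min\{\ln(1+k/m),m\})$.

If $C_1m_0\le k<C_1m$, we use only $\lfloor k/C_1\rfloor$ of the values and obtain $E=\Omega(k)$, which suffices. In the remaining cases, $m$ or $k$ is bounded. The claimed order is then bounded too, while $E\ge\ln2$. ■

For small noise, the same algorithm attains the leading constant of (10). The stages must now be tuned to their distance from the root.

**Theorem 12** *As $p\to0$ and $m\to\infty$, at any relative rates and uniformly in $k\ge1$,*
$$E(k,m,p)=B^2\big(S(\ln k/B)+o(1)\big).$$
*In particular, $\sup_kE(k,m,p)=(1/4+o(1))B^2$.*

**Proof:** The upper bound is (10). For the lower bound, fix $\zeta\in(0,1/4)$. We show that $E/B^2\ge S(\ln k/B)-2\zeta-o(1)$. Since $S(x)\le x$, we may assume $\ln k>2\zeta B$.

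Let $\tau_0=\min\{k,\lfloor e^{(1-\zeta)B}\rfloor\}$, and define
$$x_j=\frac{\ln\tau_j}{B},\qquad s_j=\sigma(x_j),\qquad\tau_{j+1}=\lfloor s_j\tau_j\rfloor ,$$
stopping at the first $J$ with $x_J<\zeta$. For $j<J$, the $s_j$ lie in a compact subinterval of $(0,1)$ depending only on $\zeta$. Hence $J=O(B)$, $\tau_J\ge1$, and
$$B(x_j-x_{j+1})=\ln(1/s_j)+o(1). \tag{15}$$

Choose
$$\gamma_j=\frac{(1+H^{-1/2})\,b}{(1-s_j)H},\qquad \mu_j=\frac{1}{\gamma_j}\ln\frac1{2p}.$$
For small $p$, we have $p<\gamma_j<1/2$ and $e^{-\mu_j}\le4p^2\le p$. So (13) holds. Moreover, $\mu_jM=(1-s_j-o(1))B$.

From $D(\gamma)\ge\gamma\ln(\gamma/p)-\gamma$, we get
$$(1-s_j)D(\gamma_j)\ge b\,(1+H^{-1/2})\big(1-O(\ln H/H)\big)\ge b+\frac1{2\sqrt H}.$$
Since $hm\le B$ and $H\le B$, the second term of (14) is eventually at most
$$e^{2B}\sum_{\tau\ge e^{\zeta B}}e^{-\tau/(2\sqrt B)}\le e^{-B^2}.$$

For the first term, $\xi(s_j)=x_j$ says that $1-s_j-x_j=s_j\ln(1/s_j)$. By (15), the negative of its logarithm is
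$$\sum_{j<J}(\mu_jM-\ln\tau_j)=B\sum_{j<J}\big(s_j\ln(1/s_j)-o(1)\big)=B^2\sum_{j<J}\sigma(x_j)(x_j-x_{j+1})-o(B^2).$$
The last sum is a Riemann sum of mesh $O(1/B)$ for a monotone function bounded by 1. It is at least $S(x_0)-\zeta-o(1)$, and hence at least $S(\ln k/B)-2\zeta-o(1)$. Since $\zeta$ was arbitrary, the theorem follows. ■

### 4.3 Same Values—Different Knowledge

In RETRY, every node uses its distance from the root. The algorithms of Examples 1 and 2 do not. We show that this knowledge is needed to obtain a quadratic exponent at all large depths.

**Definition 7** A family of $m$-valued rules, one for each depth, is *oblivious* if the table of a node other than the root depends only on the height of that node (and on $p$), and not on $k$.

**Theorem 13** *Let $p\in(0,1/2)$, and let $\varepsilon_k$ be the error probability of an oblivious family at depth $k$. For every $N\ge1$,*
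$$\frac1N\sum_{k=1}^N\ln\frac1{\varepsilon_k}\le4B .$$

**Proof:** Let $\rho_j$ be the risk at height $j$. Put $A_j=-\ln\rho_j$ and $P_j=\int_H^\infty A_j(u)\,du$. Then $P_0=0$, and every $P_j$ is finite and nonnegative.

For $u\ge H$, we have $-\ln(1-e^{h-u})\le e^{H-u}$. Lemma 2 with $\eta=1$ and Lemma 3 with $c=0$ therefore give
$$A_{j+1}(u)\le A_j(u+b)+\Gamma_{\rho_j}(u+b)+e^{H-u}.$$
Integrate over $u\ge H$. Since $A_j$ is nonincreasing,
$$P_{j+1}\le P_j-bA_j(H+b)+bB+1 .$$
So the average of $A_j(H+b)$ over $0\le j<N$ is at most $B+1/b$.

By Lemma 1, $\ln(1/\varepsilon_{j+1})\le2A_j(H+b)+H+2b$. The average in the theorem is thus at most $2B+H+5\le4B$. ■

## 5 Conclusions and Future Work

We have measured how far the Bayesian recursion for Game I can be compressed. For each fixed $p<p^*$, the results have three consequences.

- Error probability $\varepsilon$ is attainable at some depth with $\Theta(\sqrt{\ln(1/\varepsilon)})$ values, and not with fewer. This is $\frac12\log_2\ln(1/\varepsilon)+O(1)$ bits per node as $\varepsilon\to0$.
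- An error exponentially small in the depth requires $\Omega(k)$ values, and that many suffice.
- At depths beyond $e^{\Theta(m)}$, the best rules have error $e^{-\Theta(m^2)}$. An oblivious family has error at least $e^{-O(m)}$ at half or more of the depths $1,\dots,N$, for every $N$.

Theorem 9 holds at every noise level, but we have shown its constant to be sharp only as $p\to0$ and $m\to\infty$. The leading constant for a fixed $p<p^*$ remains open. We also make no claim that our bounds are tight for $p\ge p^*$. Above the threshold, the natural quantity is the excess over the Bayesian error, and estimating it seems to call for different methods.
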